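\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\X}{\mathcal X}
\newcommand{\Y}{\mathcal Y}
\newcommand{\F}{\mathcal F}
\newcommand{\M}{\mathcal M}
\newcommand{\hM}{\widehat{\mathcal M}}
\newcommand{\tO}{\widetilde O}
\newcommand{\tD}{\widetilde D}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\Var}{Var}

\title{Distribution-Constrained Actor-Critic Algorithms:\\
Learning All Achievable Return Distributions at the Risk-Neutral Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A risk-sensitive decision maker cares about the whole distribution of the return. We show that controlling this distribution takes no more data than maximizing its mean, up to logarithmic factors. Consider a discounted Markov decision process with $S$ states, $A$ actions, effective horizon $H$, and returns normalized to $[0,1]$. From $\tO(SAH/\eps^2)$ simulated transitions, our algorithm learns the set of \emph{all} return distributions achievable by history-dependent policies. It can then realize any chosen member of this set by a policy. Distribution functions are matched uniformly to within $\eps$, after a horizontal shift $\eta$ that costs only a polylogarithmic factor. Consequently, every Wasserstein-Lipschitz risk criterion, convex or not, can be globally optimized at this rate under any number of such constraints. The result holds for every $\eps\in(0,1)$ and extends to vector rewards. Its leading term is unchanged without a simulator. We prove that the rate is optimal up to logarithms, and that removing the shift costs an extra factor of $S$.
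\end{abstract}

\section{Introduction}

For the expected discounted return, the statistical cost of reinforcement learning (RL) is well understood. Take a Markov decision process (MDP) with $S$ states, $A$ actions and effective horizon $H=1/(1-\gamma)$, and normalize the return to $[0,1]$. Then $\widetilde\Theta(SAH/\eps^2)$ simulated transitions are necessary and sufficient to find an $\eps$-optimal policy~\cite{AMK,LWCC}. Without the normalization, this is the familiar rate $SAH^3/\eps^2$.

Many applications also restrict the variability or the tails of the return. Prashanth and Ghavamzadeh~\cite{PG} maximize its mean under a bound on its variance, by coupling a critic, an actor and a Lagrange multiplier. Their guarantees are asymptotic and local. They close by asking for finite-time bounds on the quality of the solution, for constraints on the conditional value-at-risk (CVaR), and for a method that uses one trajectory.

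These requests are instances of one question: \emph{how much more data is needed to control the distribution of the return than to control its mean?} A criterion on this distribution need not be convex or satisfy a Bellman equation, and its optimal policies may depend on the history~\cite{MT}. We answer the question for finite MDPs. Our contributions are as follows.

\paragraph{Learning with a simulator.}
With $\tO(SAH/\eps^2)$ samples, we learn the entire set of achievable return distributions (Theorem~\ref{thm:main}). The user may inspect this set and pick any member. Another $\tO(1/\eps^2)$ episodes then produce a policy with approximately that distribution. This gives global optimization at the risk-neutral rate for all Lipschitz objectives and constraints (Corollary~\ref{cor:risk}). It also covers chance constraints and stochastic dominance constraints, without any assumption on densities. For the joint law of $d$ returns, the cost grows by a factor $\tO(d^2)$.

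\paragraph{Learning from trajectories.}
If the learner can only run episodes from the initial state, the same conclusions hold after $\tO(SA/\eps^2+S^3A^2H^4/\eps)$ episodes (Theorem~\ref{thm:online}). No irreducibility or coverage assumption is made.

\paragraph{Proof of convergence.}
The achievable set is convex, so it is determined by the optimal expected utilities $\sup_\mu\E^\mu f(D)$ of the return $D$. We must therefore solve an infinite-dimensional family of control problems from one data set. A union bound over a net of utilities loses a power of $1/\eps$. Instead, our critic refines the utility as it runs, so that nearby utilities share the early part of the computation. The key estimate, Lemma~\ref{lem:var}, shows that the corrections made at resolution $2^{-j}$ have total variance of order $4^{-j}$ \emph{along the actor's own trajectory}. This pays for the number of utilities at that resolution.

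\paragraph{Lower bounds.}
The rate is already necessary for the mean. We also show that a logarithmic dependence on the shift $\eta$ is unavoidable, and that $\eta=0$ requires $\Omega(S^2A/\eps^2)$ samples (Theorem~\ref{thm:lower}).

\begin{remark}
Our results are for tabular MDPs, and constraints are met up to the stated accuracy. For fixed $d$, a given distribution is realized in polynomial time. Choosing the best distribution for an arbitrary nonconvex criterion needs no data, but we do not claim that it is computationally easy. It is easy for variance and CVaR constraints (Remark~\ref{rem:time}).
\end{remark}

\paragraph{Closely related works.}
\begin{enumerate}
\item[\bf(1)] The return distribution of one \emph{fixed} policy can be estimated in Wasserstein distance at the risk-neutral rate~\cite{Rowland}. Optimizing or matching return distributions in a known model is studied in~\cite{MT,Pires,LM}. Like these works, we add the accumulated reward to the state. Lazzati and Metelli~\cite{LM} leave open the case where the model is learned by interaction.

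\item[\bf(2)] For control, sharp bounds are known for particular criteria. Wang, Kallus and Sun~\cite{WKS} treat CVaR. Ch\'avez and Li~\cite{CL} treat risks of the form $\min_\theta\E f_\theta(D)$ with finite-dimensional $\theta$, and attain the risk-neutral rate in time-inhomogeneous finite-horizon MDPs. The bounds for broad classes of Lipschitz risk measures in~\cite{Bastani,CZWH} give sample sizes superlinear in $S$. We know of no earlier published result at the risk-neutral rate for general constrained criteria, or for the whole achievable set of return distributions.

\item[\bf(3)] The closest uniform result is due to Wang~\cite{Wang}: supporting all preferences over $m$ \emph{additive} rewards costs only a factor $\min\{S,\log(em)\}$. Distribution functions of the return are not additive. Applying that result to the augmented MDP would multiply $S$ by the number of values of time and accumulated reward.

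\item[\bf(4)] The basic design of our critic is that of Chen, Lu and Zhang~\cite{CLZ} for a single expected return, which builds on~\cite{Sidford,JKSW}. It consists of slowly decreasing optimistic tables, a dyadic decomposition of their changes, variance bounds from Bellman inequalities, and shifted tables that certify a policy. We add the chaining over utilities and the localized variance bound. With an unlocalized bound, our argument would give $\eps^{-3}$. Chaining is due to Dudley~\cite{Dudley}, and the sparse approximation is Maurey's~\cite{Pisier}. The multiplier update follows~\cite{SS,Miryoosefi}. Our exploration phase adapts~\cite{Qiao,LYCF}.
\end{enumerate}

\paragraph{Organization of the paper.}
Section~\ref{sec:prelim} fixes notation, and Section~\ref{sec:setting} states the main results. Section~\ref{sec:alg} gives the algorithm, which is analyzed in Section~\ref{sec:analysis}. Section~\ref{sec:online} removes the simulator. Section~\ref{sec:lower} proves the lower bounds, and Section~\ref{sec:concl} concludes.

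\section{Preliminaries}\label{sec:prelim}

The MDP has a set $\X$ of $S$ states and a set of $A$ actions. Playing $a$ in $x$ produces an \emph{outcome} $(R,x')\in[0,1]^d\times\X$ with unknown law $P(\cdot|x,a)$. A policy $\mu$ may use the entire history and private randomness. A \emph{simulator} returns an independent outcome for any requested pair $(x,a)$. The notation $\tO$ hides polylogarithmic factors in $S,A,H,d,1/\eps,1/\eta,1/\delta$. Vector inequalities are coordinatewise, and $\nu(f)=\int f\,d\nu$.

For a law $\nu$ on $[0,1]^d$, let $F_\nu(z)=\nu\{z':z'\le z\}$. Two laws are \emph{$(\eps,\eta)$-close} if, for all $z\in\mathbb R^d$,
\[
F_\nu(z)\le F_{\nu'}(z+\eta\one)+\eps
\qquad\text{and}\qquad
F_{\nu'}(z)\le F_\nu(z+\eta\one)+\eps .
\]
Both parameters add when two such relations are composed. For $d=1$, closeness bounds $|F_\nu(z)-F_{\nu'}(z)|$ by $\eps$ plus the increments of $F_\nu$ and $F_{\nu'}$ from $z$ to $z+\eta$. Integrating gives the Wasserstein bound
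\begin{equation}\label{eq:W1}
W_1(\nu,\nu')=\int_0^1|F_\nu(z)-F_{\nu'}(z)|\,dz\le\eps+2\eta .
\end{equation}

We use the following empirical Bernstein inequalities.

\begin{lemma}[{\cite[Theorems 4 and 10]{MP}}]\label{lem:MP}
Let $X_1,\dots,X_p$, $p\ge2$, be i.i.d.\ in $[0,b]$ with variance $\sigma^2$. Let $\bar X$ be their mean and $\hat\sigma^2$ their unbiased sample variance. For $L>0$, with probability at least $1-5e^{-L}$,
\[
|\bar X-\E X_1|\le\hat\sigma\sqrt{\frac{2L}{p}}+\frac{7bL}{3(p-1)}
\qquad\text{and}\qquad
\hat\sigma\le\sigma+b\sqrt{\frac{2L}{p-1}} .
\]
\end{lemma}

\section{Discounted Reward Setting}\label{sec:setting}

Let $D=(1-\gamma)\sum_{t\ge0}\gamma^tR_t$, and let $\nu_x^\mu$ be its law under $\mu$ from the initial state $x$. The \emph{achievable set} is
\[
\M(x)=\{\nu_x^\mu:\mu\text{ is a policy}\}.
\]
A set of laws is an \emph{$(\eps,\eta)$-approximation} of $\M(x)$ if every member of either set is $(\eps,\eta)$-close to a member of the other. An \emph{episode} is a trajectory of length $T=\lceil H\log(2/\eta)\rceil$.

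\begin{theorem}\label{thm:main}
Let $\eps,\eta,\delta\in(0,1)$. There is an algorithm that draws $\tO(d^2H/\eps^2)$ samples from each state-action pair and outputs polytopes of laws $\hM(x)$, $x\in\X$. With probability at least $1-\delta$, the following hold for every $x$.
\begin{enumerate}
\item[(i)] $\hM(x)$ is an $(\eps,\eta)$-approximation of $\M(x)$.
\item[(ii)] Let $\nu\in\hM(x)$ be arbitrary, possibly chosen after seeing the data. Using $\tO(d/\eps^2)$ further episodes, the algorithm returns a policy $\bar\mu$ such that $\nu_x^{\bar\mu}$ is $(\eps,\eta)$-close to $\nu$, with conditional probability at least $1-\delta$.
\end{enumerate}
For fixed $d$, the expected number of arithmetic operations in (ii) is polynomial in $S,A,H,1/\eps,1/\eta$ and $\log(1/\delta)$.
\end{theorem}

\begin{theorem}\label{thm:online}
Suppose that the learner can only run episodes from a fixed state $x^0$. Then conclusions (i) and (ii) of Theorem~\ref{thm:main} hold for $x=x^0$, with the initial samples replaced by
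\[
\tO\Big(\frac{d^2SA}{\eps^2}+\frac{S^3A^2H^4}{\eps}\Big)\quad\text{episodes.}
\]
\end{theorem}

For $d=1$, consider the general risk-constrained problem
\begin{equation}\label{eq:problem}
\mathrm{OPT}=\sup_\mu\ \Psi_0(\nu_{x^0}^\mu)
\qquad\text{subject to}\qquad
\Psi_i(\nu_{x^0}^\mu)\le0\quad(i\in I).
\end{equation}
The index set $I$ is arbitrary, and the known functionals $\Psi_0,\Psi_i$ are $1$-Lipschitz for $W_1$. After rescaling, these include the mean, the variance (Lipschitz constant $2$), CVaR at level $\alpha$ (constant $1/\alpha$), and all distortion risk measures with Lipschitz distortion. In particular, \eqref{eq:problem} contains the discounted criterion of~\cite{PG}, optimized over all policies.

\begin{corollary}\label{cor:risk}
With $\tO(d^2SAH/\eps^2)$ simulator calls, or with the number of episodes in Theorem~\ref{thm:online}, each of the following can be achieved with probability at least $1-\delta$.
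\begin{enumerate}
\item[(i)] If \eqref{eq:problem} is feasible, find a policy with $\Psi_0\ge\mathrm{OPT}-\eps$ and $\Psi_i\le\eps$ for all $i\in I$.
\item[(ii)] Given any set $\mathcal C$ of laws on $[0,1]^d$ that meets $\M(x^0)$, find a policy whose return law is $(2\eps,2\eta)$-close to a member of $\mathcal C$.
\end{enumerate}
\end{corollary}

\begin{proof}
Use confidence parameter $\delta/2$. For (i), set both accuracy parameters to $\eps/6$. By \eqref{eq:W1}, close laws are then within $\eps/2$ in $W_1$. Let $\nu$ maximize $\Psi_0$ over the compact set $\{\nu\in\hM(x^0):\Psi_i(\nu)\le\eps/2\ \forall i\in I\}$. The law of every feasible policy is within $\eps/2$ of this set, so $\Psi_0(\nu)\ge\mathrm{OPT}-\eps/2$. Realizing $\nu$ changes each functional by at most $\eps/2$. For (ii), some $\nu\in\hM(x^0)$ is $(\eps,\eta)$-close to a member of $\mathcal C$. Realize any such $\nu$.
\end{proof}

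For example, suppose that the chance constraints $\Pr(D\le z)\le\alpha(z)$, $z\in\mathbb R^d$, are jointly feasible. Part (ii) gives a policy with $\Pr(D\le z-2\eta\one)\le\alpha(z)+2\eps$ for every $z$.

\paragraph{A finite-memory problem.}
Let $h=\eta/(2T)$, and let $\lfloor\cdot\rfloor_h$ round each coordinate down to a multiple of $h$. Since $Th+\gamma^T\le\eta$,
\begin{equation}\label{eq:round}
\tD=\sum_{t<T}\big\lfloor(1-\gamma)\gamma^tR_t\big\rfloor_h
\qquad\text{satisfies}\qquad
\tD\le D\le\tD+\eta\one .
\end{equation}
For $t<T$, the \emph{memory} $y_t$ consists of $t$, the state $x_t$, and the sum of the first $t$ terms of $\tD$. This sum is a grid point in $[0,1-\gamma^t]^d$. The final memory is $y_T=\tD$, which lies in $\Y_T=(h\mathbb Z\cap[0,1])^d$.

The algorithm uses only the following structure.
\begin{itemize}
\item The memory space $\Y$ is a disjoint union of finite layers $\Y_0,\dots,\Y_T$.
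\item Each nonterminal $(y,a)$ has a known \emph{source} $\xi(y,a)$. The next memory is $\psi(y,a,o)$, where $\psi$ is known and $o$ is a fresh draw from the unknown law of that source. In our application, the source is the underlying pair $(x,a)$, so many memories share it.
\item There are $K\ge2$ known \emph{tests} $\phi=(\phi_1,\dots,\phi_K)$, with $\phi_i:\Y_T\to[0,1]$.
\item Data arrive in rounds $k=1,2,\dots$. Source $\xi$ has an integer period $q(\xi)\ge1$, and supplies an independent sample in each round divisible by $q(\xi)$.
\item A known number $\tau$ satisfies $\E^\mu\sum_{t<T}q(\xi(y_t,a_t))\le\tau$ for every policy $\mu$ and every $y_0\in\Y_0$. In particular, $\tau\ge T$.
\end{itemize}
With a simulator we take $q\equiv1$ and $\tau=T$. Other periods are needed only in Section~\ref{sec:online}. For a table $V:\Y\to\mathbb R$, write $PV(y,a)$ and $\Var_{y,a}(V)$ for the mean and variance of $V(\psi(y,a,o))$.

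\section{Distribution-Constrained Actor-Critic Algorithm}\label{sec:alg}

\subsection{Algorithm Structure}

There is one Lagrange multiplier for each test. A vector $\lambda$ of multipliers in the probability simplex defines a utility $\lambda\cdot\phi$. The critic computes upper bounds on the optimal value of this utility, always from the same stored data. The actor turns these bounds into a policy. One episode of that policy then updates $\lambda$.

The critic runs for $n=JN$ rounds, divided into $J$ epochs. Epoch $j$ consists of the rounds $(j-1)N<k\le jN$. Put
\[
\eps_j=2^{-j},\qquad J=\lceil\log_2(12/\eps)\rceil,\qquad s=\lceil\log(2|\Y_T|)\rceil,\qquad B=J+\log_2N,
\]
\[
L=2s\log K+\log\big(5nB|\Y|A/\delta\big),\qquad L_j=4^jL .
\]
Here $N$ is the least power of two such that
\begin{equation}\label{eq:N}
N\ge2^{10}\,\tau LB^2J/\eps_J^2 .
\end{equation}
It exists because the right side is polylogarithmic in $N$.

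Let $\F_j$ be the set of averages of $4^js$ tests, with repetitions allowed. Thus $|\F_j|\le K^{4^js}$.

\begin{lemma}[Maurey]\label{lem:maurey}
For every convex combination $f$ of the tests and every $j\ge1$, some $g\in\F_j$ satisfies $\|g-f\|_\infty\le\eps_j$. Sampling the tests according to their weights finds such a $g$ with probability at least $1/2$.
\end{lemma}

\begin{proof}
By Hoeffding's inequality and a union bound over $\Y_T$, the failure probability is at most $2|\Y_T|e^{-2s}\le1/2$.
\end{proof}

A \emph{chain} for $f\in\F_J$ is a sequence $(g_1,\dots,g_J)$ with $g_j\in\F_j$ and $\|g_j-f\|_\infty\le\eps_j$.

\subsection{Critic}

Given a chain, the critic builds tables $V^1,\dots,V^n$ on $\Y$, starting from $V^k\equiv1$ for $k\le0$. For $k$ in epoch $j$, let $\zeta_k=2\eps_j/N$ and set
\begin{equation}\label{eq:critic}
V^k(y)=\max\big\{V^{k-1}(y)-\zeta_k,\ \min\{V^{k-1}(y),U^k(y)\}\big\},
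\qquad
U^k(y)=\begin{cases}g_j(y)+\eps_j,&y\in\Y_T,\\ \max_aQ^k(y,a),&y\notin\Y_T.\end{cases}
\end{equation}
So each entry decreases by at most $\zeta_k$ in round $k$. We now define $Q^k$, which is an upper confidence bound on $PV^{k-1}$.

The \emph{lags} are the numbers $1,2,4,\dots,N,2N,3N,\dots$. The lag after $m$ is $m+w$, where $w=w(m)=\min\{m,N\}$. At most $B$ lags are smaller than $n$. For a lag $m<k$, define
\[
\Delta^{k,m}=V^{k-m-w}-V^{k-m},
\qquad\text{so that}\qquad
V^{k-1}=1-\sum_{\text{lags }m<k}\Delta^{k,m}.
\]
In any expression involving $\Delta^{k,m}$, the index $j$ denotes the epoch of round $k-m$. Since $w\le N$, only epochs $j-1$ and $j$ contribute to this difference. Hence
\begin{equation}\label{eq:range}
0\le\Delta^{k,m}\le b:=4\eps_jw/N\le4\eps_j .
\end{equation}

For nonterminal $(y,a)$, take the $p$ samples $o$ supplied by $\xi(y,a)$ in rounds $k-w+1,\dots,k$. Let $\bar X$ and $\hat\sigma^2$ be the mean and unbiased sample variance of the numbers $\Delta^{k,m}(\psi(y,a,o))$. Set
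\[
\underline\Delta^{k,m}(y,a)=\bar X-\hat\sigma\sqrt{\frac{2L_j}{p}}-\frac{7bL_j}{3(p-1)}
\]
if $p\ge2$, and $\underline\Delta^{k,m}(y,a)=0$ otherwise. Finally, let
\[
Q^k(y,a)=1-\sum_{\text{lags }m<k}\underline\Delta^{k,m}(y,a).
\]

The estimated achievable set for $y_0\in\Y_0$ is the polytope
\begin{equation}\label{eq:Mhat}
\hM(y_0)=\big\{\text{laws }\nu\text{ on }\Y_T:\ \nu(f)\le V^n(y_0)\text{ for every }f\in\F_J\text{ and every chain for }f\big\}.
\end{equation}
In each inequality, $V^n$ is computed from the chain in question. The stored data represent this polytope implicitly.

\subsection{Actor}

Call a round $k\ge1$ \emph{active} at a nonterminal $y$ if $V^k(y)>V^{k-1}(y)-\zeta_k$. By \eqref{eq:critic}, an active round satisfies $V^k(y)\le\max_aQ^k(y,a)$.

The actor keeps a round index, initially $k_{-1}=n$. At time $t$, it sets $k_t$ to the largest round $k\le k_{t-1}$ that is active at $y_t$, or to $0$ if there is none. If $k_t\ge1$, it plays an action maximizing $Q^{k_t}(y_t,\cdot)$. If $k_t=0$, and at all times $t\ge T$, it plays a fixed action.

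\subsection{Lagrange Multiplier Update}

The input is an initial memory $y_0$ and a target $v\in[0,1]^K$ for the expectations of the tests. Let $M=\lceil32\eps^{-2}\log(4K/\delta)\rceil$ and $\beta=\sqrt{2\log K/M}$, and let $\lambda_1$ be uniform. For $r=1,\dots,M$:
\begin{enumerate}
\item Use Lemma~\ref{lem:maurey} to find $f_r\in\F_J$ with $\|f_r-\lambda_r\cdot\phi\|_\infty\le\eps_J$, and a chain for $f_r$.
\item Run the critic on this chain and the stored data. Let $\mu_r$ be the resulting actor.
\item Run $\mu_r$ for one fresh episode from $y_0$. Let $y^{(r)}$ be its final memory.
\item Set $\lambda_{r+1,i}\propto\lambda_{r,i}\exp\big(\beta(v_i-\phi_i(y^{(r)}))\big)$.
\end{enumerate}
The output $\bar\mu$ draws $r$ uniformly from $\{1,\dots,M\}$ at time zero and follows $\mu_r$. We also record $\bar\phi=M^{-1}\sum_r\phi(y^{(r)})$.

\section{Convergence Analysis of the Actor-Critic Algorithm}\label{sec:analysis}

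The analysis has three steps. Step 1 shows that the critic is optimistic for all chains simultaneously. Step 2 shows that every actor nearly attains its critic's bound. Step 3 analyzes the multipliers.

\subsection*{Step 1: Critic's Convergence}

\begin{lemma}\label{lem:conf}
There is an event $\mathcal E$ of probability at least $1-\delta$ on which the following holds. For every chain, every round $k$ and every nonterminal $(y,a)$, with $q=q(\xi(y,a))$,
\begin{equation}\label{eq:conf}
0\le Q^k(y,a)-PV^{k-1}(y,a)\le\sum_{\text{lags }m<k}\bigg(4\sqrt{\frac{qL_j\Var_{y,a}(\Delta^{k,m})}{w}}+\frac{26\,qbL_j}{w}\bigg).
\end{equation}
\end{lemma}

\begin{proof}
Fix $k,m,y,a$ and a prefix $(g_1,\dots,g_j)$. The table $\Delta^{k,m}$ is determined by this prefix and the data of rounds up to $k-m$. Since $w\le m$, it is independent of the samples used in $\underline\Delta^{k,m}(y,a)$. Their number $p$ is deterministic and satisfies $p+1>w/q$.

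Suppose that $p\ge2$, and put $\sigma^2=\Var_{y,a}(\Delta^{k,m})$. Apply Lemma~\ref{lem:MP} conditionally on the earlier data. Except with probability $5e^{-L_j}$,
\[
0\le P\Delta^{k,m}(y,a)-\underline\Delta^{k,m}(y,a)\le2\sigma\sqrt{\frac{2L_j}{p}}+\frac{26\,bL_j}{3(p-1)} .
\]
Since $p\ge2w/(3q)$ and $p-1\ge w/(3q)$, this is at most the corresponding summand in \eqref{eq:conf}. If $p\le1$, the error lies in $[0,b]$ and $b\le2qb/w$, so the same bound holds surely.

The number of prefixes of length $j$ is at most $\exp(\frac434^js\log K)$. By the choice of $L_j$, their total failure probability is at most $\delta/(nB|\Y|A)$. Take a union bound over $k,m,y,a$, and sum the inequalities over $m$.
\end{proof}

For the rest of the analysis, we fix data in $\mathcal E$. Define
\[
\ell_k=2-\sum_{1\le i\le k}\zeta_i,\qquad W^k=V^k-\ell_k\qquad(k\le n).
\]
Then $\ell_k=2$ for $k\le0$, and $\ell_{jN}=2\eps_j$. By \eqref{eq:critic}, \emph{$V^k$ is nonincreasing in $k$, and $W^k$ is nondecreasing in $k$.}

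\begin{lemma}\label{lem:opt}
For every $f\in\F_J$, every chain for $f$, and every $k\le n$,
\begin{align}
V^k(y)&\ge PV^k(y,a)&&\text{for all nonterminal }(y,a),\label{eq:super}\\
W^k(y)&\le f(y)\le V^k(y)&&\text{for all }y\in\Y_T.\label{eq:terminal}
\end{align}
Consequently, $\E^\mu f(y_T)\le V^n(y_0)$ for every policy $\mu$, and $\hM(y_0)$ contains the law of $y_T$ under every policy.
\end{lemma}

\begin{proof}
Both claims hold for $k\le0$. We use induction on $k$. At nonterminal $y$, Lemma~\ref{lem:conf} gives
\[
V^k(y)\ge\min\{V^{k-1}(y),Q^k(y,a)\}\ge PV^{k-1}(y,a)\ge PV^k(y,a).
\]
On $\Y_T$, for $k$ in epoch $j$, we have $f\le U^k\le f+2\eps_j\le f+\ell_k$. Therefore $V^k\ge\min\{V^{k-1},U^k\}\ge f$, and $V^k\le\max\{V^{k-1}-\zeta_k,U^k\}\le f+\ell_k$. The last assertions follow because $V^n(y_t)$ is a supermartingale under every policy.
\end{proof}

\subsection*{Step 2: Actor's Convergence}

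Fix $f\in\F_J$, a chain for $f$, and $y_0\in\Y_0$. Expectations in this step are over a fresh trajectory of the corresponding actor. Its gap is
\[
G=V^n(y_0)-\E f(y_T)\in[0,1].
\]

\begin{theorem}\label{thm:actor}
On $\mathcal E$, we have $G\le4\eps_J$ for every $f\in\F_J$, every chain for $f$, and every $y_0\in\Y_0$.
\end{theorem}

We first bound $G$ by the estimation errors that the actor meets. We then bound those errors in terms of $G$. Let
\[
\mathrm{err}_t=Q^{k_t}(y_t,a_t)-PV^{k_t-1}(y_t,a_t)
\]
if $k_t\ge1$, and let $\mathrm{err}_t=0$ otherwise.

\begin{lemma}\label{lem:gap}
$G\le2\eps_J+T/N+\E\sum_{t<T}\mathrm{err}_t$.
\end{lemma}

\begin{proof}
A round that is inactive at $y$ leaves $W^k(y)$ unchanged. Hence $W^{k_{t-1}}(y_t)=W^{k_t}(y_t)$. If $k_t\ge1$, then $V^{k_t}(y_t)\le Q^{k_t}(y_t,a_t)$ and $V^{k_t-1}\le V^{k_t}+1/N$. It follows that
\[
W^{k_{t-1}}(y_t)\le PW^{k_t}(y_t,a_t)+1/N+\mathrm{err}_t .
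\]
This also holds if $k_t=0$, because $W^0$ is constant. Take expectations, sum over $t$, and use \eqref{eq:terminal}:
\[
W^n(y_0)\le\E f(y_T)+T/N+\E\sum_{t<T}\mathrm{err}_t .
\]
Finally, $V^n=W^n+2\eps_J$.
\end{proof}

\begin{lemma}[Localized total variance]\label{lem:var}
Fix a lag $m$ and an epoch $j$. Let $w=\min\{m,N\}$ and $b=4\eps_jw/N$. Let $I_t$ be the indicator that $k_t-m$ lies in epoch $j$. Then
\[
\E\sum_{t<T:\,I_t=1}\Var_{y_t,a_t}(\Delta^{k_t,m})\le b\,(24\eps_j+2G).
\]
\end{lemma}

\begin{proof}
Put $u_t=k_t-m$. This sequence is nonincreasing, and $u_t$ is known before $y_{t+1}$ is drawn. In particular, the times with $I_t=1$ form an interval. By \eqref{eq:super}, the slacks
\[
e_t(k)=V^k(y_t)-PV^k(y_t,a_t)=W^k(y_t)-PW^k(y_t,a_t)
\]
are nonnegative.

\emph{The total slack is small.} Let $c_t=\max\{u_t-w,(j-2)N\}$. This sequence is nonincreasing and at most $n$. It satisfies $\ell_{c_t}\le8\eps_j$, and $c_t=u_t-w$ whenever $I_t=1$. Since $W^k$ is nondecreasing in $k$,
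\begin{align}
\E\sum_{t<T}I_te_t(u_t-w)
&\le\E\sum_{t<T}e_t(c_t)
=\E\sum_{t<T}\big[W^{c_t}(y_t)-W^{c_t}(y_{t+1})\big]\notag\\
&\le W^n(y_0)-\E\,W^{c_{T-1}}(y_T)\le G+8\eps_j .\label{eq:slack}
\end{align}
The last inequality uses $W^n\le V^n$, and $V^{c_{T-1}}\ge f$ on $\Y_T$.

\emph{Decomposition of the variance.} When $I_t=1$, put $X_t=\Delta^{k_t,m}(y_t)$ and $X_t'=\Delta^{k_t,m}(y_{t+1})$. Otherwise put $X_t=X_t'=0$. Also put $X_T=0$. All these variables lie in $[0,b]$ by \eqref{eq:range}. Let $\E_t$ denote conditioning on the history through $a_t$. The quantity to be bounded equals
\begin{equation}\label{eq:split}
\E\sum_{t<T}\big[(X_t')^2-(\E_tX_t')^2\big]
\le\E\sum_{t<T}\big[X_t^2-(\E_tX_t')^2\big]+\E\sum_{t<T}\big[(X_t')^2-X_{t+1}^2\big].
\end{equation}
We bound both sums using $z^2-z'^2\le2b(z-z')_+$ for $z,z'\in[0,b]$.

For the first sum, note that
\[
X_t-\E_tX_t'=I_t\big[e_t(u_t-w)-e_t(u_t)\big]\le I_te_t(u_t-w).
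\]
By \eqref{eq:slack}, it contributes at most $2b(G+8\eps_j)$.

In the second sum, terms with $I_t=0$ are nonpositive. The last term with $I_t=1$ is at most $b^2$. In every other term, $I_t=I_{t+1}=1$, and
\[
X_t'-X_{t+1}=\big(V^{u_t-w}-V^{u_{t+1}-w}\big)(y_{t+1})+\big(V^{u_{t+1}}-V^{u_t}\big)(y_{t+1})\le\ell_{u_{t+1}}-\ell_{u_t}.
\]
Here the first bracket is nonpositive by monotonicity of $V^k$, and the second is bounded by monotonicity of $W^k$. The indices $u_t$ involved all lie in epoch $j$. So these nonnegative upper bounds telescope to at most $2\eps_j$.

Thus \eqref{eq:split} is at most $2b(G+8\eps_j)+b^2+4b\eps_j$. The claim follows from $b\le4\eps_j$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:actor}]
Put $g=G/\eps_J$, and insert \eqref{eq:conf} into Lemma~\ref{lem:gap}. For every lag and epoch,
\[
\frac{bL_j}{w}=\frac{4L}{\eps_jN}.
\]
By the definition of $\tau$ and by \eqref{eq:N}, the terms without a square root, together with $T/N$, contribute at most
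\[
\frac{104\,B\tau L}{\eps_JN}+\frac TN\le\frac{\eps_J}{4}.
\]
For a fixed lag, apply Cauchy--Schwarz over both the time index and the trajectory, and then use Lemma~\ref{lem:var} for each epoch. The square-root terms of that lag contribute at most
\[
4\sqrt{\tau\sum_{j=1}^J\frac{4L}{\eps_jN}(24\eps_j+2G)}
\le8\sqrt{\frac{\tau L(24J+4g)}{N}}
\le\frac{\eps_J}{2B}\sqrt{6+g}.
\]
We used $\sum_{j\le J}1/\eps_j\le2/\eps_J$ and \eqref{eq:N}. Summing over at most $B$ lags gives $g\le\frac94+\frac12\sqrt{6+g}$. This inequality fails for every $g\ge4$.
\end{proof}

\subsection*{Step 3: Analysis of the Multipliers and Overall Convergence}

\begin{theorem}\label{thm:lambda}
Fix data in $\mathcal E$, an initial memory $y_0$, and a target $v\in[0,1]^K$. With probability at least $1-\delta$ over the multiplier phase:
\begin{enumerate}
\item[(i)] $\|\bar\phi-\E^{\bar\mu}\phi(y_T)\|_\infty\le\eps/8$.
\item[(ii)] If $v\le\nu(\phi)$ for some $\nu\in\hM(y_0)$, then $\bar\phi\ge v-\frac78\eps\one$, and hence $\E^{\bar\mu}\phi(y_T)\ge v-\eps\one$.
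\end{enumerate}
\end{theorem}

\begin{proof}
Consider the $K$ sequences $\phi_i(y^{(r)})$ and the sequence $\lambda_r\cdot\phi(y^{(r)})$. They take values in $[0,1]$. By the Azuma--Hoeffding inequality, each average is within $\eps/8$ of the average of its conditional means, except with total probability $2(K+1)e^{-M\eps^2/32}\le\delta$. This proves (i).

Theorem~\ref{thm:actor} holds for all chains at once, so it applies to the adaptively chosen $f_r$. Under the hypothesis of (ii), it combines with \eqref{eq:Mhat} to give
\[
\lambda_r\cdot v\le\nu(f_r)+\eps_J\le\E^{\mu_r}f_r(y_T)+5\eps_J\le\E^{\mu_r}[\lambda_r\cdot\phi(y_T)]+6\eps_J ,
\]
where $6\eps_J\le\eps/2$. Exponential weights with step size $\beta$ and gains in $[-1,1]$ has regret at most $\log K/\beta+\beta M/2$ \cite[Theorem 2.2]{CBL}. Therefore, for every $i$,
\[
v_i-\bar\phi_i\le\frac1M\sum_{r=1}^M\lambda_r\cdot\big(v-\phi(y^{(r)})\big)+\sqrt{\frac{2\log K}{M}}\le\frac\eps2+\frac\eps8+\frac\eps4 .\qedhere
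\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Use the memory of Section~\ref{sec:setting}, with $q\equiv1$ and $\tau=T$. Let $\hM(x)$ be the set \eqref{eq:Mhat} for $y_0=(0,x,0)$. The tests are the indicators of $\{\tD\le z\}$ and of their complements, for $z\in\Y_T$. Both $s$ and $\log K$ are $O(d\log(2T/\eta))$. Hence $n=\tO(d^2H/\eps^2)$ and $M=\tO(d/\eps^2)$.

Work on $\mathcal E$. By Lemma~\ref{lem:opt}, $\hM(x)$ contains the law of $\tD$ under any policy. By \eqref{eq:round}, that law is $(0,\eta)$-close to the law of $D$.

Conversely, let $\nu\in\hM(x)$, and take $v=\nu(\phi)$. The tests come in complementary pairs. So Theorem~\ref{thm:lambda} gives, with probability at least $1-\delta$,
\[
\sup_z\big|{\Pr}^{\bar\mu}(\tD\le z)-F_\nu(z)\big|\le\eps .
\]
Together with \eqref{eq:round}, this proves (ii). Since the probability is positive, such a policy exists for every $\nu\in\hM(x)$, which completes (i).

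Part (ii) makes $M$ runs of the critic. Each run, including the construction of its chain, takes an expected number of operations polynomial in $n,|\Y|,A,K$. This gives the running time.
\end{proof}

\begin{remark}[Variance and CVaR constraints in polynomial time]\label{rem:time}
To maximize $\E D$ subject to $\Var D\le\alpha$, take $\eta=\eps$. Use the tests $\tD$ and $1-(\tD-c)^2$, with $c$ on an $\eps$-grid of $[0,1]$. Every feasible policy satisfies $\E(\tD-c)^2\le\alpha+3\eps$ for some grid point $c$. For each pair $(u,c)$ of grid points, run the multiplier phase with the target
\[
\E\tD\ge u,\qquad\E(\tD-c)^2\le\min\{1,\alpha+3\eps\},
\]
setting all other coordinates of $v$ to zero. Among the runs with $\bar\phi\ge v-\frac78\eps\one$, return one with the largest $u$. By Theorem~\ref{thm:lambda}, it is $O(\eps)$-optimal and $O(\eps)$-feasible. The $O(\eps^{-2})$ targets are fixed in advance, so a union bound lets all runs share one reserve of $MT$ simulator samples per pair. CVaR at a fixed level $\alpha$ is handled in the same way, using its representation $\max_c\{c-\E(c-D)_+/\alpha\}$.
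\end{remark}

\begin{remark}[One trajectory]
The outcomes at successive visits to each pair can be realized as initial segments of independent i.i.d.\ sequences. Thus the simulator in Theorem~\ref{thm:main} can be replaced by one trajectory of a policy that visits every pair infinitely often, stopped once each pair has been played $n+MT$ times.
\end{remark}

\section{Convergence Analysis without a Simulator}\label{sec:online}

\begin{proof}[Proof of Theorem~\ref{thm:online}]
We learn a crude model, use it to choose the periods $q$, and then collect fresh data for the critic. Below, $C_0$ and $C$ are sufficiently large absolute constants, chosen in that order, and $L_0=\log(CS^2AT/\delta)$. The failure probabilities of the count estimates below sum to at most $\delta$.

\medskip\noindent\textbf{Step 1: A crude model.}
For $t=0,\dots,T-1$ in turn, we mark some transitions $(t,x,a,x')$ as \emph{trusted}. For these, we find an estimate $\widehat P_t(x'|x,a)$ within a factor $e^{1/T}$ of the true probability $P(x'|x,a)$. For the others, we set $\widehat P_t(x'|x,a)=0$.

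Let $\pi_t^\mu(x,a)$ be the probability that $\mu$ plays $(x,a)$ at time $t$ and that all earlier transitions were trusted. By induction on $t$, the Markov policy $\mu_t'(a|x)\propto\pi_t^\mu(x,a)$ has the same values $\pi_t$. For a Markov policy, the analogous quantity $\widehat\pi_t^\mu$ computed from $\widehat P$ is within a factor $e$ of $\pi_t^\mu$.

At layer $t$, for each $(x,a)$, run a Markov policy maximizing $\widehat\pi_t^\mu(x,a)$ for $M_1=\lceil CS^2AT^3L_0/\eps\rceil$ episodes. Suppose that $u$ of them play $(x,a)$ at time $t$, and that $u'$ of those move to $x'$. Trust the transition if $u'\ge C_0T^2L_0$, and in that case set $\widehat P_t(x'|x,a)=u'/u$.

Given $u$, the count $u'$ is binomial. Bernstein's inequality gives
\[
|u'-uP(x'|x,a)|\le\sqrt{2uP(x'|x,a)L_0}+L_0
\]
except with probability $2e^{-L_0}$. This yields the required relative accuracy for a trusted transition.

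Given only the earlier layers, $u'$ is binomial with $M_1$ trials and success probability at least $e^{-2}\max_\mu\pi_t^\mu(x,a)P(x'|x,a)$. By Chernoff's bound, except with probability $e^{-L_0}$, the transition is either trusted or satisfies
\[
\max_\mu\pi_t^\mu(x,a)P(x'|x,a)\le\frac{2e^2C_0T^2L_0}{M_1}\le\frac{\eps}{S^2AT}.
\]
Summing over the first untrusted transition, every policy uses one with probability at most $\eps$. This step takes $SATM_1=\tO(S^3A^2H^4/\eps)$ episodes.

\medskip\noindent\textbf{Step 2: The periods.}
As $\mu$ ranges over Markov policies, the vector $\widehat\pi^\mu=\sum_{t<T}\widehat\pi_t^\mu$ ranges over a polytope. Let $\Xi$ be the set of pairs $\xi$ with $\max_\mu\widehat\pi^\mu(\xi)\ge\eps/(SA)$. Under any policy, a pair outside $\Xi$ is played before the first untrusted transition with probability at most $e\eps$.

Let the Markov policy $\mu_*$ maximize $\sum_{\xi\in\Xi}\log\widehat\pi^\mu(\xi)$, and put $\rho=\widehat\pi^{\mu_*}$. First-order optimality gives
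\begin{equation}\label{eq:design}
\sum_{\xi\in\Xi}\frac{\widehat\pi^\mu(\xi)}{\rho(\xi)}\le|\Xi|\le SA\qquad\text{for every Markov policy }\mu .
\end{equation}
In particular, $\rho(\xi)\ge\eps/(SA)^2$ on $\Xi$. Also $\rho(\xi)\le T$, because $\widehat P$ is substochastic. Set $q(\xi)=\lceil T/\rho(\xi)\rceil\le2T/\rho(\xi)$.

Now restrict $\Y_0$ to $(0,x^0,0)$, and let the memory \emph{freeze} when a transition is untrusted or a pair outside $\Xi$ is selected. Frozen memories and pairs outside $\Xi$ use a dummy source with a constant outcome and period $1$. A frozen trajectory ends at $y_T=0$.

The original and modified processes can be coupled until freezing. A policy for either gives a policy for the other, by acting arbitrarily after that time. The two laws of $y_T$ then differ by at most $(1+e)\eps\le4\eps$ in total variation. By \eqref{eq:design}, every policy in the modified process satisfies
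\[
\E\sum_{t<T}q(\xi(y_t,a_t))\le T+2eTSA\le7SAT=:\tau .
\]
Hence $n=\tO(d^2SAT/\eps^2)$, and the critic needs at most $n\rho(\xi)/T$ samples from each $\xi\in\Xi$.

\medskip\noindent\textbf{Step 3: The data.}
Run $\mu_*$ for $M_2=\lceil2en/T+8eT(SA)^2L_0/\eps\rceil$ fresh episodes. The number of visits to $\xi\in\Xi$ in one episode lies in $[0,T]$ and has mean at least $\rho(\xi)/e$. By Chernoff's bound, the total is at least $M_2\rho(\xi)/(2e)\ge n\rho(\xi)/T$, except with probability $\exp(-M_2\rho(\xi)/(8eT))\le e^{-L_0}$.

Realize these episodes from independent i.i.d.\ sequences of outcomes, one sequence for each pair. The periods are fixed before these sequences are drawn. So Lemma~\ref{lem:conf} applies to their initial segments, and with high probability those segments have all been observed.

The proof of Theorem~\ref{thm:main} now applies to the modified process. Returning to the original process gives both conclusions with $5\eps$ in place of $\eps$, on an event of probability at least $1-2\delta$. Rescaling $\eps$ and $\delta$ finishes the proof.
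\end{proof}

\section{Lower Bounds}\label{sec:lower}

Part (i) below is a version of the known risk-neutral bound~\cite{AMK}. We prove it for a fixed initial state and history-dependent policies, as our setting requires. It shows that Theorem~\ref{thm:main} (parts (i) and (ii) together), Corollary~\ref{cor:risk}, and the leading term of Theorem~\ref{thm:online} are optimal up to logarithms for fixed $d$. Part (ii) explains the shift $\eta$.

\begin{theorem}\label{thm:lower}
Let $d=1$, $S\ge3$, $A\ge2$ and $0<\eps\le1/180$. Consider algorithms that make at most $n_*$ adaptive simulator calls and succeed with probability at least $2/3$ on every MDP. There is an absolute constant $c>0$ with the following properties.
\begin{enumerate}
\item[(i)] For $\gamma\ge1/2$, finding a policy whose mean return from $x^0$ is $\eps$-optimal requires $n_*\ge cSAH/\eps^2$.
\item[(ii)] Let $\gamma=1/2$. Let $m$ be even with $2\le m\le S/2-1$, and let $0\le\eta\le2^{-m-5}/A$. Finding $(\eps,\eta)$-approximations of all the sets $\M(x)$ requires $n_*\ge cSAm/\eps^2$.
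\end{enumerate}
\end{theorem}

\begin{proof}
(i) The state $x^0$ pays zero and moves uniformly to one of $S-2$ states. In such a state $x$, action $a$ pays one and stays in $x$ with probability $\gamma+\kappa\one\{a=\theta_x\}$. Otherwise it moves to an absorbing state with zero reward. The actions $\theta_x$ are independent and uniform, and $\kappa=90\eps/H\le1/(2H)$.

Let $a_0,a_1,\dots$ be the random actions that the output policy would play if it reached $x$ and kept staying there. Define $\omega_x(a)=(1-\gamma^2)\sum_t\gamma^{2t}\Pr(a_t=a)$. The process survives $t$ steps with probability at least $\gamma^t$, whatever the actions. A wrong action has unnormalized disadvantage at least $\gamma\kappa/(1-\gamma^2)$. So the loss in mean return from $x^0$ is at least
\[
\frac{\gamma^2(1-\gamma)\kappa}{(1-\gamma^2)^2}(1-\bar\omega)\ge10\eps(1-\bar\omega),
\qquad\text{where }\bar\omega=\frac1{S-2}\sum_x\omega_x(\theta_x).
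\]
Success with probability $2/3$ therefore forces $\E\bar\omega\ge\frac23\cdot\frac9{10}=0.6$.

At most a fraction $1/40$ of these states receive more than $n_0=40n_*/(S-2)$ samples. For a given $x$, stop the algorithm just before it exceeds this number at $x$. Compare with the MDP in which $x$ has no special action. Each sample of $(x,\theta_x)$ contributes relative entropy at most $4H\kappa^2$, and other samples contribute none. By the chain rule and the inequalities of Pinsker and Jensen,
\[
\E\big[\omega_x(\theta_x)\one\{\text{not stopped}\}\big]\le\frac1A+\sqrt{\frac{2H\kappa^2n_0}{A}} .
\]
Thus $0.6\le\frac12+\frac1{40}+\sqrt{2H\kappa^2n_0/A}$, which proves (i).

\medskip
(ii) Take a deterministic chain $u_m\to\dots\to u_1\to u_0$, with $u_0$ absorbing. In $u_1$, every action pays $1/(2A)$. In the other chain states, action $1$ pays zero and all other actions pay $1/(2A)$. There are at least $S/2$ remaining states $x$. In each of them, action $a\in\{1,\dots,A\}$ pays $(a-1)/A$ and moves to $u_i$, where $i$ has a law $p_{x,a}$ on $\{1,\dots,m\}$. The return from $x$ is
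\[
D=\frac{a-1}{2A}+\frac1{4A}\sum_{t\ge1}2^{-t}b_t ,
\]
where the policy chooses the bits $b_t$ freely, except that $b_i=1$.

For $E\subseteq\{1,\dots,m\}$, put
\[
z=\frac{a-1}{2A}+\frac1{4A}\Big(\sum_{t\in E}2^{-t}+2^{-m-1}\Big).
\]
Some policy has $\Pr(D=z)=p_{x,a}(E)$. Conversely, $|D-z|\le2\eta$ forces the first action to be $a$ and the first $m$ bits to be the indicator of $E$. This implies $i\in E$, so no policy gives that event probability above $p_{x,a}(E)$. Hence any $(\eps,\eta)$-approximation $\hM(x)$ satisfies
\[
\Big|\sup_{\nu\in\hM(x)}\nu\big([z-\eta,z+\eta]\big)-p_{x,a}(E)\Big|\le2\eps
\qquad\text{for all }a\text{ and }E .
\]

Now let $p_{x,a}$ give the masses $(1+\kappa\theta_{x,a,i})/m$ and $(1-\kappa\theta_{x,a,i})/m$ to $2i-1$ and $2i$. Here $\kappa=40\eps$, and the signs $\theta_{x,a,i}$ are independent and uniform. Guess any signs consistent with the estimates above, if such signs exist. On success, each guessed law is within $4\eps$ of the truth in total variation. That distance equals $\kappa$ times the fraction of wrong signs. So the expected fraction of correct signs is at least $0.6$.

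Flipping one sign contributes relative entropy at most $16\kappa^2/m$ per sample of its pair. At most a fraction $1/40$ of the pairs receive more than $n_0=80n_*/(SA)$ samples. Stopping as in (i) and applying Pinsker's inequality to each sign gives
\[
0.6\le\frac12+\frac1{40}+\sqrt{2\kappa^2n_0/m},
\]
which proves (ii).
\end{proof}

\section{Conclusions and Future Work}\label{sec:concl}

In a finite discounted MDP, the sample size needed to maximize the mean return suffices, up to logarithms, to learn every achievable return distribution and to realize any chosen one. Variance constraints, CVaR constraints, chance constraints and nonconvex Lipschitz risk measures are all handled by one algorithm. Its guarantees are global and hold at finite sample sizes.

Several questions remain. We have not optimized the lower-order term in Theorem~\ref{thm:online}, and it would be interesting to remove it. Rescaling a criterion multiplies our bound by the square of its Lipschitz constant, which need not be sharp for a particular tail risk. Finally, our analysis does not cover the average reward setting or function approximation, both of which are treated asymptotically in~\cite{PG}.

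\begin{thebibliography}{99}\small
\bibitem{AMK} M. G. Azar, R. Munos and H. J. Kappen. Minimax PAC bounds on the sample complexity of reinforcement learning with a generative model. \emph{Machine Learning} 91, 2013.
\bibitem{Bastani} O. Bastani, Y. J. Ma, E. Shen and W. Xu. Regret bounds for risk-sensitive reinforcement learning. \emph{NeurIPS}, 2022.
\bibitem{CBL} N. Cesa-Bianchi and G. Lugosi. \emph{Prediction, Learning, and Games}. Cambridge University Press, 2006.
\bibitem{CL} C. Ch\'avez and Y. Li. Sample complexity for Markov decision processes and stochastic optimal control with static risk measures. arXiv:2604.04795, 2026.
\bibitem{CZWH} Y. Chen, X. Zhang, S. Wang and L. Huang. Provable risk-sensitive distributional reinforcement learning with general function approximation. arXiv:2402.18159, 2024.
\bibitem{CLZ} Z. Chen, C. Lu and Z. Zhang. Optimal model-free sample complexity for time-homogeneous MDPs. arXiv:2612.20059, 2026.
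\bibitem{Dudley} R. M. Dudley. The sizes of compact subsets of Hilbert space and continuity of Gaussian processes. \emph{J. Functional Analysis} 1, 1967.
\bibitem{JKSW} Y. Jin, I. Karmarkar, A. Sidford and J. Wang. Truncated variance reduced value iteration. \emph{NeurIPS}, 2024.
\bibitem{LM} F. Lazzati and A. M. Metelli. Imitation learning as return distribution matching. arXiv:2509.12026, 2025.
\bibitem{LWCC} G. Li, Y. Wei, Y. Chi and Y. Chen. Breaking the sample size barrier in model-based reinforcement learning with a generative model. arXiv:2005.12900, 2020.
\bibitem{LYCF} G. Li, Y. Yan, Y. Chen and J. Fan. Minimax-optimal reward-agnostic exploration in reinforcement learning. arXiv:2304.07278, 2023.
\bibitem{MT} S. Mannor and J. N. Tsitsiklis. Mean-variance optimization in Markov decision processes. \emph{ICML}, 2011.
\bibitem{MP} A. Maurer and M. Pontil. Empirical Bernstein bounds and sample variance penalization. \emph{COLT}, 2009.
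\bibitem{Miryoosefi} S. Miryoosefi, K. Brantley, H. Daum\'e III, M. Dud\'ik and R. Schapire. Reinforcement learning with convex constraints. \emph{NeurIPS}, 2019.
\bibitem{Pires} B. \'A. Pires et al. Optimizing return distributions with distributional dynamic programming. arXiv:2501.13028, 2025.
\bibitem{Pisier} G. Pisier. Remarques sur un r\'esultat non publi\'e de B. Maurey. \emph{S\'eminaire d'Analyse Fonctionnelle}, 1980--81.
\bibitem{PG} Prashanth L. A. and M. Ghavamzadeh. Variance-constrained actor-critic algorithms for discounted and average reward MDPs. arXiv:1403.6530, 2014.
\bibitem{Qiao} D. Qiao, M. Yin, M. Min and Y.-X. Wang. Sample-efficient reinforcement learning with $\log\log(T)$ switching cost. \emph{ICML}, 2022.
\bibitem{Rowland} M. Rowland, L. K. Wenliang, R. Munos, C. Lyle, Y. Tang and W. Dabney. Near-minimax-optimal distributional reinforcement learning with a generative model. \emph{NeurIPS}, 2024.
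\bibitem{Sidford} A. Sidford, M. Wang, X. Wu, L. F. Yang and Y. Ye. Near-optimal time and sample complexities for solving discounted Markov decision process with a generative model. arXiv:1806.01492, 2018.
\bibitem{SS} U. Syed and R. E. Schapire. A game-theoretic approach to apprenticeship learning. \emph{NIPS}, 2007.
\bibitem{WKS} K. Wang, N. Kallus and W. Sun. Near-minimax-optimal risk-sensitive reinforcement learning with CVaR. \emph{ICML}, 2023.
\bibitem{Wang} Y. Wang. Near-minimax sample complexity for multi-objective reinforcement learning under generative models. arXiv:2611.05562, 2026.
\end{thebibliography}

\end{document}
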